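\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Exact life tests for the total time on test order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the null hypothesis that a lifetime dominates a given exponential distribution in the total time on test order. We prove that this exponential is least favourable for the classical chi-square life test, stopped at the $r$-th of $n$ failures. The test has size exactly $\alpha$ for all $2\le r\le n$ and all $\alpha\le 1-2/e$, without smoothness or moment assumptions. The underlying tail inequality characterises the null hypothesis, has a sharp range, and is false for the increasing concave order. After a transformation of the data, the result extends to benchmarks with a decreasing hazard rate. It also shows that, at the same levels, the exponential upper confidence limit for the mean life is valid on the whole NBUE (New Better than Used in Expectation) family. Finally, a sum of independent variables dominated by a common exponential in the excess wealth order is dominated by the corresponding gamma variable.
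\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

The \textit{total time on test} (TTT) order compares lifetimes through the operating time that they accumulate in a life test. \cite{ll} proposed to take dominance in this order as a null hypothesis. They pointed out that the null distribution of a test statistic is then hard to determine, because the hypothesis is an infinite family of models, and they used the bootstrap to approximate critical values under smoothness and moment conditions. The other route, which they mention for the exponential benchmark, is to find a least favourable distribution. In this paper we carry out this second programme, at every sample size, for the one-sample problem with a specified benchmark that is exponential or has a decreasing hazard rate.

We first fix some notation. Let $X$ have cumulative distribution function (CDF) $F$ and left-continuous quantile function $Q_X$. For $p\in(0,1)$, put
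$$T_X(p)=\E\min(X,Q_X(p)),\qquad W_X(p)=\E(X-Q_X(p))_+ .$$
The TTT transform $T_X$ is used for non-negative variables and the excess wealth transform $W_X$ for integrable ones. When both apply, they add up to $\E X$. A unit exponential variable $E$ has $T_E(p)=p$ and $W_E(p)=1-p$. We write $Z_r$ for a sum of $r$ independent copies of $E$, and $\Gamma_r$ and $\gamma_r$ for its CDF and density. Thus $2Z_r$ is chi-square with $2r$ degrees of freedom.

\begin{definition}\
\begin{enumerate}
\item $X\geq_{ttt}Y$ (TTT order) if $T_X(p)\ge T_Y(p)$ for all $p\in(0,1)$.
\item $X\leq_{ew}Y$ (excess wealth order) if $W_X(p)\le W_Y(p)$ for all $p\in(0,1)$.
\end{enumerate}
\end{definition}

We refer to \cite{kochar} and \cite{shaked} for these orders. The TTT order lies between the usual stochastic order and the increasing concave order. A lifetime with mean $\mu\in(0,\infty)$ is \textit{new better than used in expectation} (NBUE) if and only if $X\ge_{ttt}\mu E$.

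The standard life test is that of \cite{epstein}. One observes $n$ items until $r$ have failed, and rejects the claimed mean life $\theta$ if the accumulated time $\tau_r$ is below the $\alpha$-quantile of $\theta Z_r$. Its sensitivity to the exponential assumption has been a concern since \cite{zelen}. The closest result to ours is due to \cite{bp66}; see also \cite{bp67}. For an increasing hazard rate (IHR) distribution with mean $\theta$, it shows that the test is conservative when $\Gamma_r^{-1}(\alpha)<n-r+1$. For complete samples and $\alpha=0.05$, this condition requires $n\le3$. For NBUE lifetimes, one can compare $\tau_n$ with $\theta Z_n$ in the convex order \citep{shaked}, but the resulting bounds do not justify the chi-square critical value.

Our main result is that $X\ge_{ttt}\theta E$ if and only if
\begin{equation}\label{main}
P(\tau_r\le\theta s)\le\Gamma_r(s)\qquad\text{for all }1\le r\le n\text{ and }0\le s\le r-1 .
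\end{equation}
Hence, for $r\ge2$ and $\alpha\le1-2/e\approx0.264$, the Epstein--Sobel test is an exact nonparametric test of TTT dominance, and no larger null hypothesis has this property for all $r$ and $n$. For geometric lifetimes and $r=n$, \eqref{main} is the classical comparison of binomial and Poisson tails \citep{hoeffding,anderson}. Recent exact results for non-negative variables, such as the proof of Samuels' conjecture by \cite{ling}, control the upper tail of a sum through the means. They do not apply here, since a mean constraint gives no control of the lower tail.

The proof propagates, one failure at a time, a differential inequality for the quantile function, which the gamma distribution satisfies with equality. This is similar in spirit to the inductive proof of Gaussian isoperimetry by \cite{bobkov}, although the inequality and the inductive step are different. Censoring is handled by the familiar martingale decomposition of a lifetime in terms of its mean residual life; see \cite{efron}. We do not treat the two-sample problem, the scale-free NBUE hypothesis, or the upper tail of $\tau_r$.

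The paper proceeds as follows. Section~\ref{s2} describes the tests, and Section~\ref{s3} establishes their size and consistency. Sections~\ref{s4} and~\ref{s5} deal with the NBUE family and with the excess wealth order. Section~\ref{s6} contains numerical examples. The proofs are collected in the Appendix.

\section{Construction of the tests}\label{s2}

Fix $\theta>0$ and let $X$ be any non-negative random variable. We test
$$\mathcal H_0^{ttt}:X\ge_{ttt}\theta E\qquad\text{versus}\qquad\mathcal H_1^{ttt}:X\not\ge_{ttt}\theta E.$$
The null hypothesis says that $T_X(p)\ge\theta p$ for every $p$. It contains all NBUE distributions with mean at least $\theta$, and everything stochastically larger. Atoms, gaps in the support and infinite means are allowed.

\subsection{Estimation}

Let $X_1,\dots,X_n$ be independent copies of $X$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. The total time on test at the $r$-th failure is
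$$\tau_r=\sum_{i=1}^rX_{(i)}+(n-r)X_{(r)}=\sum_{i=1}^n\min(X_i,X_{(r)}).$$
It is a continuous, non-decreasing function of the observations, and $\tau_r/n$ is the empirical TTT transform at $r/n$. Since it involves only the first $r$ failures, it is available under Type II censoring. If $X=_d\theta E$, then $\tau_r=_d\theta Z_r$ \citep{epstein}, so that
$$\pi_r=\Gamma_r(\tau_r/\theta)$$
is uniformly distributed. Small values of $\pi_r$ indicate that $T_X$ falls below the line $\theta p$ near $p=r/n$. The question is whether $\pi_r$ remains a valid $p$-value on the rest of $\mathcal H_0^{ttt}$.

\section{Size and consistency}\label{s3}

\subsection{Finite sample properties of the test statistic}

\begin{theorem}\label{t1}
For a non-negative random variable $X$ and $\theta>0$, the following are equivalent.
\begin{enumerate}
\item $X\ge_{ttt}\theta E$.
\item $P(\tau_r\le\theta s)\le\Gamma_r(s)$ for all integers $1\le r\le n$ and all $s\in[0,r-1]$.
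\item $\tau_r\ge_{ttt}\theta Z_r$ for all integers $1\le r\le n$.
\end{enumerate}
\end{theorem}

The exponential attains equality in the second statement. Neither the range of $s$ nor the order can be relaxed, in the following sense.

\begin{proposition}\label{sharp}\
\begin{enumerate}
\item Let $r\ge1$ and $s>r-1$. For $n=r$, and for all sufficiently large $n$, some NBUE distribution with mean $\theta$ has $P(\tau_r\le\theta s)>\Gamma_r(s)$.
\item For every $n\ge1$ and $s>0$, some $X$ with mean $\theta$ dominates $\theta E$ in the increasing concave order and has $P(\tau_n\le\theta s)>\Gamma_n(s)$.
\end{enumerate}
\end{proposition}

Thus no argument based only on the convex ordering of the lifetimes can prove Theorem~\ref{t1}. Direct induction on \eqref{main} does not work either, because the step from $r-1$ to $r$ needs the bound outside its range. We therefore look for a stronger property that holds at all quantile levels.

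For an integrable variable $V$ and $u\in(0,1)$, let
$$D_V(u)=\E V-Q_V(u),\qquad C_V(u)=\int_0^uD_V(w)\,dw .$$
The function $-C_V$ is the absolute Lorenz curve. We have $C_V\ge0$, $C_V(u)\ge uD_V(u)$ and $W_V(u)=C_V(u)+(1-u)D_V(u)$. For $r\ge1$, define
$$k_r(u)=\frac{r-1-x}{x\gamma_r(x)},\qquad x=\Gamma_r^{-1}(u).$$

\begin{definition}
For $r\ge1$, $\mathcal K_r$ is the class of random variables $V$, with finitely many values, such that
\begin{equation}\label{K}
D_V(u)\le1+k_r(u)\,C_V(u)\qquad\text{for all }u\in(0,1).
\end{equation}
The class $\mathcal K_0$ consists of the constants.
\end{definition}

These classes are invariant under translations. Since $D_{Z_r}(u)=r-x$ and $C_{Z_r}(u)=x\gamma_r(x)$, the variable $Z_r$ satisfies \eqref{K} with equality. Since $k_1(u)=-1/(1-u)$, condition \eqref{K} for $r=1$ is just $V\le_{ew}E$. The first lemma extracts the information that we need from \eqref{K}.

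\begin{lemma}\label{l1}
Let $r\ge1$ and $V\in\mathcal K_r$. Then $V\le_{ew}Z_r$ and, with $x=\Gamma_r^{-1}(u)$,
$$D_V(u)\le d_r(u):=\begin{cases}r-x,&x\le r-1,\\ 1/(1-uk_r(u)),&x>r-1.\end{cases}$$
In the second case $d_r(u)<1$, and in both cases $d_r(u)<r$.
\end{lemma}

The second lemma is the inductive step. Condition \eqref{K} is not linear in the distribution of $V$, but it is preserved by the mixtures that occur in a life test. Below, $V$ stands for the outcome if a given item fails now, and $V+R$ for the outcome if it survives.

\begin{lemma}\label{l2}
Let $r\ge1$, and let $V$ and $R\ge0$ have finitely many values. Suppose that
\begin{equation}\label{cond}
\E(R\mid V)\text{ is constant},\qquad \E\big((R-z)_+\mid V\big)\le P(R>z\mid V)\quad\text{for all }z\ge0 .
\end{equation}
If $V\in\mathcal K_{r-1}$ and $V+R\in\mathcal K_r$, then $V+\xi R\in\mathcal K_r$ for every Bernoulli variable $\xi$ independent of $(V,R)$.
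\end{lemma}

Applying this step backwards in time, from the end of the experiment to its beginning, gives the following.

\begin{lemma}\label{l3}
Let $X\in\mathcal K_1$, $\E X=1$ and $1\le r\le n$. Then the sample can be constructed so that $\tau_r\ge r+V$, where $V\in\mathcal K_r$ and $\E V=0$.
\end{lemma}

\subsection{Decision rule}

We consider two rules. The \textit{fixed-rank test} rejects $\mathcal H_0^{ttt}$ when $\pi_r\le\alpha$, for a rank $r$ chosen in advance. This is the Epstein--Sobel test. The \textit{omnibus test} uses the complete sample, and rejects when $\min_{2\le r\le n}\pi_r\le\alpha/(n-1)$.

\begin{proposition}\label{test}
Let $2\le r\le n$ and $0<\alpha\le1-2/e$.
\begin{enumerate}
\item The largest rejection probability of the fixed-rank test over $\mathcal H_0^{ttt}$ is $\alpha$, and it is attained at $\theta E$.
\item Among all level $\alpha$ tests of $\mathcal H_0^{ttt}$ based on the first $r$ failures, the fixed-rank test is most powerful against every exponential distribution with mean smaller than $\theta$.
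\item The omnibus test has level $\alpha$ over $\mathcal H_0^{ttt}$. If $\mathcal H_0^{ttt}$ is false, its rejection probability tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

In particular, enlarging the null hypothesis from a single exponential distribution to $\mathcal H_0^{ttt}$ costs no power against exponential alternatives. Other benchmarks can be reached because increasing concave transformations that fix the origin preserve the TTT order \citep{kochar}.

\begin{corollary}\label{dhr}
Let $Y$ have a known CDF $G$, with $G(0)=0$ and a finite, concave cumulative hazard $\Lambda=-\log(1-G)$. Compute $\pi_r$ from $\Lambda(X_1),\dots,\Lambda(X_n)$, with $\theta=1$. For $2\le r\le n$ and $0<\alpha\le1-2/e$, the test that rejects the hypothesis $X\ge_{ttt}Y$ when $\pi_r\le\alpha$ has size exactly $\alpha$, attained at $X=_dY$.
\end{corollary}

This covers the Lomax distributions, mixtures of exponentials, and the Weibull and gamma distributions with shape at most one.

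\section{Confidence limits for the NBUE family}\label{s4}

An NBUE lifetime satisfies $\mathcal H_0^{ttt}$ with $\theta$ equal to its own mean. We may therefore invert the fixed-rank test.

\begin{corollary}\label{nbue}
Let $X$ be NBUE with mean $\mu$.
\begin{enumerate}
\item For $2\le r\le n$ and $0<\alpha\le1-2/e$, we have $P\big(\mu<\tau_r/\Gamma_r^{-1}(\alpha)\big)\ge1-\alpha$.
\item Let $N(t)$ be the number of renewals in $(0,t]$ when the inter-arrival times are independent copies of $X$, and let $N^*(t)$ be Poisson with mean $t/\mu$. Then $P(N(t)\ge r)\le P(N^*(t)\ge r)$ for all integers $r\ge t/\mu+1$.
\end{enumerate}
Both statements hold with equality if $X$ is exponential.
\end{corollary}

The limit in the first statement is the usual exponential one. At these levels, and for $r\ge2$, it removes the restriction in \cite{bp66}, whose IHR limit is $\tau_r/\min\{\Gamma_r^{-1}(\alpha),n-r+1\}$. It also replaces the IHR family by the larger NBUE family.

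\section{Sums in the excess wealth order}\label{s5}

\cite{hu} showed that the excess wealth order is closed under convolution when the variables have log-concave densities, with at most one exception on each side. When the larger variables are exponential with a common mean, Lemma~\ref{l2} removes every shape condition from the smaller ones.

\begin{theorem}\label{t2}
Let $X_1,\dots,X_n$ be independent and integrable, with $X_i\le_{ew}\theta E$ for every $i$, and let $S=X_1+\dots+X_n$. Then $S\le_{ew}\theta Z_n$, and
$$P(S\le\E S-\theta d)\le\Gamma_n(n-d)\qquad\text{for all }d\in[1,n].$$
\end{theorem}

The summands need not be non-negative or identically distributed. In particular, \eqref{main} holds with $r=n$ when the items have different NBUE distributions with the same mean $\theta$.

\section{Numerical examples}\label{s6}

The following values come from closed formulas. Take $\theta=1$, $r=n=5$ and $s=2$, so that the bound in \eqref{main} is $1-7e^{-2}=0.0527$. The geometric distribution on $\{h,2h,\dots\}$ with mean one is NBUE. For $h=0.4$, $0.2$ and $0.1$, it gives $P(\tau_5\le2)=0.0102$, $0.0328$ and $0.0432$, respectively.

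The situation is different under the increasing concave order. Let $X=\E(E\mid\lfloor E/h\rfloor)$ with $h=\log(3/2)$. Its smallest value is $a=1-2\log(3/2)$, and has probability $1/3$. For $r=n=2$ we get $P(\tau_2\le2a)=0.111$, about twice the nominal value $\Gamma_2(2a)=0.056$.

Finally, consider a $95\%$ upper confidence limit for the mean, from a complete sample of size $10$ with average $\overline X$. The IHR limit recalled in Section~\ref{s4} is $10\overline X$. The convex ordering of $\tau_{10}$ and $\mu Z_{10}$ leads to the critical value $\E(Z_{10}\mid Z_{10}\le\Gamma_{10}^{-1}(0.05))$, and to the limit $2.16\overline X$. Corollary~\ref{nbue} gives $1.84\overline X$, and no smaller multiple of $\overline X$ is valid even for exponential data.

\section*{Appendix: Proofs}

We start with two auxiliary lemmas. We use the identities $\Gamma_m-\Gamma_{m+1}=\gamma_{m+1}$, $x\gamma_m(x)=m\gamma_{m+1}(x)$ and $(x\gamma_m(x))'=(m-x)\gamma_m(x)$.

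\begin{lemma}\label{l4}
Let $m\ge1$ and $0<u\le v<1$. Put $x=\Gamma_{m+1}^{-1}(u)$, $a=x\gamma_{m+1}(x)$, $k=k_{m+1}(u)$, $\delta=v-u$ and $\rho=1+\delta k$. Then
$$k_{m+1}'(u)=-k^2-\frac m{a^2},\qquad\rho>0,\qquad\rho\big(k-\rho k_m(v)\big)\ge\frac{m\delta}{a^2}.$$
In particular, $k_m\le k_{m+1}$, and $\mathcal K_0\subset\mathcal K_1\subset\mathcal K_2\subset\cdots$.
\end{lemma}

\begin{proof}
We have $k=(m-x)/a$, $dx/du=x/a$ and $da/du=m+1-x$. Hence
$$k'_{m+1}(u)=-\frac{x+(m-x)(m+1-x)}{a^2}=-k^2-\frac m{a^2}.$$
Now fix $v=\Gamma_m(y)$ and let $x$ vary in $(0,\Gamma_{m+1}^{-1}(v)]$. This interval contains $y$, and $\delta\ge0$ on it. Put $w=v-\Gamma_m(x)$ and $z=a\rho=a+(m-x)\delta$. Then
$$\delta=w+\gamma_{m+1}(x),\qquad z=m\gamma_{m+1}(x)+(m-x)w,\qquad\frac{d\delta}{dx}=-\gamma_{m+1}(x),\qquad\frac{dz}{dx}=-w.$$
Since $w$ has the sign of $y-x$, the function $z$ is smallest at $x=y$, where it equals $y\gamma_m(y)>0$. Thus $\rho>0$. Next, let $\psi(x)=(m-x)/z-m\delta/z^2$. We find
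$$\psi'(x)=\frac{-z+(m-x)w+m\gamma_{m+1}(x)}{z^2}-\frac{2m\delta w}{z^3}=-\frac{2m\delta w}{z^3}.$$
So $\psi$ is also smallest at $y$, where $m\delta=z$. Therefore
$$\frac k\rho-\frac{m\delta}{a^2\rho^2}=\psi(x)\ge\psi(y)=\frac{m-1-y}{y\gamma_m(y)}=k_m(v).$$
Multiplying by $\rho^2$ gives the required inequality. Taking $u=v$ gives $k_m\le k_{m+1}$, and the inclusions follow because $C_V\ge0$.
\end{proof}

\begin{lemma}\label{l5}
If $X$ is integrable and $X\le_{ew}E$, there are functions $\varphi_N$ such that $\varphi_N(X)\in\mathcal K_1$, $\E\varphi_N(X)=\E X$, and $\varphi_N(X)\to X$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
The relation $X\le_{ew}E$ is equivalent to
\begin{equation}\label{mrl}
\E(X-y)_+\le P(X>y)\qquad\text{whenever }F(y)>0 .
\end{equation}
Indeed, $\E(X-y)_+\le W_X(F(y))$ when $0<F(y)<1$. For the converse, it suffices to apply \eqref{mrl} at the quantiles of $X$.

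Let $Y_N=\max\{-N,\min\{N,\lceil NX\rceil/N\}\}$, and let $y<N$ be an atom of $Y_N$. Then $F(y)>0$ and $\{Y_N>y\}=\{X>y\}$. On this event $Y_N\le X+1/N$, so $\E(Y_N-y)_+\le(1+1/N)P(Y_N>y)$. The same inequality is trivial for $y=N$. Hence $\varphi_N(X)=\E X+(Y_N-\E Y_N)/(1+1/N)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}]
Let $\Delta=C_{Z_r}-C_V$. As $Z_r$ satisfies \eqref{K} with equality,
\begin{equation}\label{ode}
D_{Z_r}(u)-D_V(u)\ge k_r(u)\Delta(u),\qquad u\in(0,1).
\end{equation}
The left side equals $\Delta'(u)$ almost everywhere. The function $I(u)=\gamma_r(x)$ satisfies $I'=k_rI$, so $\Delta/I$ is non-decreasing. Moreover, $\Delta/I=x-C_V(u)/\gamma_r(x)\to0$ as $u\to0$, because $C_V(u)=O(u)$ and $\Gamma_r(x)/\gamma_r(x)\to0$. Thus $\Delta\ge0$.

If $x\le r-1$, then $k_r(u)\ge0$, and \eqref{ode} gives $D_V(u)\le r-x$. If $x>r-1$, then $k_r(u)<0$, and \eqref{K} gives $D_V(u)\le1+uk_r(u)D_V(u)$. This proves the bound on $D_V$. Finally, by \eqref{ode} and $k_r\ge k_1$,
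\[W_{Z_r}(u)-W_V(u)\ge\Delta(u)\big(1+(1-u)k_r(u)\big)\ge0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Write $V_\lambda=V+\xi R$, where $\lambda=P(\xi=0)$. Note that \eqref{cond} also holds with $\xi R$ in place of $R$, and that $z=0$ gives $\E R\le1$. If $r=1$, then $V$ is constant and $V_\lambda$ satisfies \eqref{mrl}, so there is nothing more to prove. Let $m=r-1\ge1$. The case $\lambda=0$ is an assumption, and $\lambda=1$ follows from Lemma~\ref{l4}. Fix $\lambda_*,u_*\in(0,1)$. We must verify \eqref{K} for $V_{\lambda_*}$ at $u_*$.

\emph{Step 1: a fixed threshold.} Let $t=Q_{V_{\lambda_*}}(u_*)$. Let $\chi$ be $1$ on $(-\infty,t)$ and $0$ on $(t,\infty)$, with $\chi(t)\in[0,1]$ chosen so that $\E\chi(V_{\lambda_*})=u_*$. Any integrable $Y$ with $w=\E\chi(Y)\in(0,1)$ satisfies
\begin{equation}\label{thr}
\E Y-t\le D_Y(w),\qquad C_Y(w)=\E\big((\E Y-Y)\chi(Y)\big).
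\end{equation}
Keeping $t$ and $\chi$ fixed, define the following functions of $\lambda\in[0,1]$:
$$u=\E\chi(V_\lambda),\qquad D=\E V_\lambda-t,\qquad c=\E\big((\E V_\lambda-V_\lambda)\chi(V_\lambda)\big)\ge0,\qquad\varepsilon=(1-\lambda)\E R.$$
Let $v$ and $c_1$ be the values of $u$ and $c$ at $\lambda=1$, and put $\delta=v-u\ge0$. We have to show that
$$\Phi=1+k_r(u)c-D$$
is non-negative at $\lambda_*$.

\emph{Step 2: the overshoot.} We have $(V_\lambda-t)(\chi(V)-\chi(V_\lambda))=\chi(V)(V_\lambda-t)_+$. By the second part of \eqref{cond}, with $z=t-V$, the expectation of this variable is at most $\E(\chi(V)\mathbf 1(V_\lambda>t))\le\delta$. By the first part of \eqref{cond}, $\E((V_\lambda-\E V_\lambda)\chi(V))=-c_1$. Consequently,
$$c-c_1=\E\big((V_\lambda-\E V_\lambda)(\chi(V)-\chi(V_\lambda))\big)\le\delta(1-D).$$
In other words,
\begin{equation}\label{b}
b:=c_1-c-\delta(D-1)\ge0 .
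\end{equation}
If $v=1$, then $c_1=0$, and \eqref{b} at $\lambda_*$ reads $D\le1+k_1(u)c$. This suffices, as $k_1\le k_r$. From now on $v<1$. Since $v\ge u_*$, we have $0<u<1$ for all $\lambda>0$.

\emph{Step 3: a differential inequality.} Put $k=k_r(u)$ and $\bar k=k_m(v)$, and take $a$ and $\rho$ from Lemma~\ref{l4}. Let a dot denote $(1-\lambda)\,d/d\lambda$. Any affine function $f$ of $\lambda$ has $\dot f=f(1)-f$. Applying this to $u$, $\E V_\lambda$ and $\E(V_\lambda\chi(V_\lambda))$, we obtain
$$\dot u=\delta,\qquad\dot D=-\varepsilon,\qquad\dot c=\varepsilon\delta+c_1-c .$$
Since $D-1=kc-\Phi$, the definition of $b$ gives $c_1=\rho c+b-\delta\Phi$. By Lemma~\ref{l4}, $\dot k=-\delta(k^2+m/a^2)$. Therefore
\begin{equation}\label{dot}
\dot\Phi=\dot kc+k\dot c+\varepsilon=\rho\varepsilon+kb-\frac{m\delta}{a^2}\,c-\delta k\Phi .
\end{equation}
By \eqref{thr}, the assumption $V\in\mathcal K_m$ implies $D-\varepsilon\le1+\bar kc_1$, that is,
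$$\varepsilon\ge kc-\Phi-\bar k(\rho c+b-\delta\Phi).$$
We insert this into \eqref{dot}, using $\rho>0$, and get
$$\dot\Phi\ge c\Big(\rho(k-\rho\bar k)-\frac{m\delta}{a^2}\Big)+b\,(k-\rho\bar k)-\big(\rho(1-\delta\bar k)+\delta k\big)\Phi .$$
The first two terms are non-negative, by Lemma~\ref{l4} and \eqref{b}. Thus $d\Phi/d\lambda\ge-A\Phi$, where $A$ is continuous on the interval $\{\lambda\in[0,1):u>0\}$. Multiplying by an integrating factor, we see that once $\Phi$ is non-negative at a point of this interval, it stays so to the right.

\emph{Step 4: the initial value.} If $u>0$ at $\lambda=0$, then $\Phi(0)\ge0$, by \eqref{thr} and $V+R\in\mathcal K_r$. Otherwise, $u\to0$ as $\lambda\to0$. Then $k>0$ for small $\lambda$, and $uk=(m-x)\Gamma_r(x)/(x\gamma_r(x))\to m/r$. Since $\chi$ vanishes above $t$, we have $c\ge uD$. Hence
$$\liminf_{\lambda\to0}\Phi(\lambda)\ge1-D(0)/r .$$
By \eqref{thr} and Lemma~\ref{l1}, $D(0)\le D_V(v)+\E R<m+1=r$. So $\Phi>0$ for small $\lambda$. In both cases, Step 3 yields $\Phi(\lambda_*)\ge0$.
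\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
Let $x_1<\dots<x_J$ be the atoms of $X$. Put $p_j=P(X=x_j\mid X\ge x_j)$, $e_j=\E(X-x_j\mid X>x_j)$ for $j<J$, and $e_J=0$. By \eqref{mrl}, $0\le e_j\le1$. Since $\E(X\mid X\ge x_j)=x_j+(1-p_j)e_j$, we also have
\begin{equation}\label{e}
e_j=x_{j+1}-x_j+(1-p_{j+1})e_{j+1}\ge(1-p_{j+1})e_{j+1},\qquad j<J.
\end{equation}

\emph{Step 1: construction of $V$.} Take independent Bernoulli variables $B_{j,i}$ with means $p_j$, and let $X_i=x_j$ for the first $j$ with $B_{j,i}=1$. Go through the pairs $(j,i)$ in lexicographic order. If item $i$ is still working, it is \emph{inspected} at $(j,i)$. It then fails if $B_{j,i}=1$, and in either case it earns the score $e_j(p_j-B_{j,i})$. Let $V$ be the total score up to and including the $r$-th failure. By optional stopping, $\E V=0$.

At any stage, the accumulated score of item $i$ is the conditional expectation of $X_i-1$ given its inspections. For a failed item this is $X_i-1$. If the $r$-th failure occurs at $x_j=X_{(r)}$, then each working item has score $x_j+e_j-1$ or $x_j+(1-p_j)e_j-1$. Both are at most $x_j$. Summing over the items gives $V\le\tau_r-r$.

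\emph{Step 2: backward induction.} Consider any state that has positive probability, with next inspection $(j,i)$ and at least $\ell\ge1$ working items. We claim that the score earned from this inspection until $\ell$ further failures have occurred belongs to $\mathcal K_\ell$. The initial state, with $\ell=r$, then gives the lemma.

We argue by backward induction on $(j,i)$, for all states and all $\ell$ together. If $j=J$, all remaining scores vanish. Let $j<J$. Run the experiment twice with the same later Bernoulli variables, setting $B_{j,i}=1$ in the first run and $B_{j,i}=0$ in the second. Call the two scores $V'$ and $V'+R$. By induction and translation invariance, $V'\in\mathcal K_{\ell-1}$ and $V'+R\in\mathcal K_\ell$; note that $V'$ is constant if $\ell=1$. The actual score is $V'+(1-B_{j,i})R$, and $B_{j,i}$ is independent of $(V',R)$. By Lemma~\ref{l2}, it remains to check $R\ge0$ and \eqref{cond}.

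\emph{Step 3: comparison of the runs.} Let $\sigma$ be the pair at which the first run stops. Let $\mathcal G$ be the $\sigma$-field generated by the inspections of that run, so that $V'$ is $\mathcal G$-measurable. The second run cannot stop before $\sigma$. It therefore repeats every inspection of the other items made in the first run, with the same outcome. It also makes some extra inspections: those of item $i$ between $(j,i)$ and $\sigma$ and, if $i$ survives them, those of all working items after $\sigma$. The extra inspections end as soon as one of them results in a failure.

Given $\mathcal G$, the extra inspections thus follow a fixed list, until the first failure on the list. Let $j_1\le\dots\le j_K$ be the atom indices on this list, which we end at the first occurrence of $J$, and put $j_0=j$. Item $i$ is working as long as the list is followed, so no atom is skipped: $j_{\nu+1}-j_\nu\in\{0,1\}$. The first run does not read the corresponding Bernoulli variables $B_1,\dots,B_K$. Given $\mathcal G$, they are therefore independent, with means $p_{j_1},\dots,p_{j_K}$. If $L$ is the position of the first failure on the list, then
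$$R=e_j+\sum_{\nu=1}^Le_{j_\nu}(p_{j_\nu}-B_\nu).$$
By optional stopping, $\E(R\mid\mathcal G)=e_j$, which is constant.

Let $z_\nu$ be the value of $R$ when $L=\nu$, and let $z_0=0$. On $\{L>\nu\}$, the expression above, stopped after $\nu$ terms, equals $z_\nu+e_{j_\nu}$. Hence, for $0\le\nu<K$,
$$z_{\nu+1}-z_\nu=e_{j_\nu}-(1-p_{j_{\nu+1}})e_{j_{\nu+1}}\ge0,\qquad\E(R\mid\mathcal G,L>\nu)=z_\nu+e_{j_\nu}\le z_\nu+1 .$$
The first inequality is obvious if $j_{\nu+1}=j_\nu$, and follows from \eqref{e} otherwise. In particular, $R\ge0$. Given $0\le z<z_K$, let $\nu$ be the last index with $z_\nu\le z$. Then $\{R>z\}=\{L>\nu\}$, and so $\E((R-z)_+\mid\mathcal G)\le P(R>z\mid\mathcal G)$. For $z\ge z_K$ both sides vanish. Taking conditional expectations given $V'$ proves \eqref{cond}.
\end{proof}

In the remaining proofs we take $\theta=1$, without loss of generality.

\begin{proof}[Proof of Theorem~\ref{t1}]
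Assume statement 1. Then $\E X\ge1$, so $\E\min(X,b)=1$ for some $b\in(0,\infty]$. The TTT transform of $\min(X,b)$ is $\min(T_X(p),1)\ge p$. Truncation can only decrease $\tau_r$, so we may assume that $\E X=1$. Then $W_X(p)=1-T_X(p)\le1-p$, that is, $X\le_{ew}E$.

Let $\tau_r^N$ be computed from the variables $\varphi_N(X_i)$ of Lemma~\ref{l5}. Then $\tau_r^N\to\tau_r$ almost surely. By Lemma~\ref{l3}, $\tau_r^N$ is stochastically larger than $r+V_N$, for some centred $V_N\in\mathcal K_r$.

Fix $s\in[0,r-1]$ and $u\in(\Gamma_r(s),1)$. In both cases of Lemma~\ref{l1} we have $r-d_r(u)>s$. That lemma also gives $Q_{V_N}(u)\ge-d_r(u)$, so $P(\tau_r^N<r-d_r(u))\le u$. By Fatou's lemma,
$$P(\tau_r\le s)\le P\big(\tau_r<r-d_r(u)\big)\le u .$$
Letting $u\downarrow\Gamma_r(s)$ proves statement 2.

By Lemma~\ref{l1}, $r+V_N$ is positive, and its TTT transform is $r-W_{V_N}\ge r-W_{Z_r}=T_{Z_r}$. Now use the formula
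$$T_Y(p)=\int_0^pQ_Y(w)\,dw+(1-p)Q_Y(p).$$
It shows that $T_{\tau_r^N}\ge T_{Z_r}$, and that $T_{\tau_r^N}(p)\to T_{\tau_r}(p)$ at the continuity points of $Q_{\tau_r}$. Statement 3 follows by left-continuity.

Statement 3 with $n=1$ is statement 1. Finally, suppose that statement 1 fails. Choose $q,q',p$ with $T_X(p)<q<q'<p<1$, and let $r=\lceil nq'\rceil$. By the law of large numbers, with probability tending to one we have $X_{(r)}\le Q_X(p)$ and $\sum_i\min(X_i,Q_X(p))\le nq$. Together with Chernoff's bound for $Z_r$, this gives
\begin{equation}\label{cons}
P(\tau_r\le nq)\to1,\qquad n\,\Gamma_r(nq)\to0 .
\end{equation}
Since $nq\le r-1$ for large $n$, statement 2 fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We first show that $Y+X\in\mathcal K_r$ whenever $Y\in\mathcal K_{r-1}$ and $X\in\mathcal K_1$ are independent. Let $x_1<\dots<x_J$ be the atoms of $X$. Let $X^{[j]}$ be independent of $Y$ and distributed as $X$ given $X\ge x_j$. By Lemma~\ref{l4}, $Y+X^{[J]}\in\mathcal K_r$. Suppose that $Y+X^{[j+1]}\in\mathcal K_r$. By \eqref{mrl}, the pair $V=Y+x_j$, $R=X^{[j+1]}-x_j$ satisfies \eqref{cond}. Lemma~\ref{l2} then gives $Y+X^{[j]}\in\mathcal K_r$, and the claim follows at $j=1$.

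Approximate each $X_i$ as in Lemma~\ref{l5}. By the claim, the resulting sums $S_N$ belong to $\mathcal K_n$. They have mean $\E S$, and converge to $S$ almost surely and in $L^1$. The tail bound follows from Lemma~\ref{l1} and Fatou's lemma as in the previous proof, with $V_N=S_N-\E S$ and $s=n-d$. Moreover, $W_{S_N}\le W_{Z_n}$, and $W_{S_N}\to W_S$ at the continuity points of $Q_S$. By left-continuity, $S\le_{ew}Z_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
As $M\to\infty$,
$$\big(1+y(z-1)/M\big)^M=\Big(1-\frac{y^2}{2M}\frac{\partial^2}{\partial y^2}\Big)e^{y(z-1)}+O(M^{-2}),$$
uniformly for complex $|z|\le1$ and for $y$ in compact subsets of $(0,\infty)$. Comparing the first $r$ coefficients, and using $y\gamma_r'(y)=(r-1-y)\gamma_r(y)$, we obtain
\begin{equation}\label{bin}
P\big(\mathrm{Bin}(M,y/M)\ge r\big)=\Gamma_r(y)+\frac y{2M}(y-r+1)\gamma_r(y)+O(M^{-2}).
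\end{equation}

For the first statement, let $h=s/M$ and $P(X=jh)=h(1-h)^{j-1}$, $j\ge1$. This distribution is NBUE with mean one. If $n=r$, then $P(\tau_r\le s)=P(\mathrm{Bin}(M,h)\ge r)$. The same identity holds if $n=M\ge r$, because then $\tau_r\le s$ exactly when at least $r$ observations equal $h$. By \eqref{bin}, this probability exceeds $\Gamma_r(s)$ for large $M$.

For the second statement, let $X=\E(E\mid\lfloor E/h\rfloor)=a+h\lfloor E/h\rfloor$, where $a=1-h/(e^h-1)=h/2+O(h^2)$. By Jensen's inequality, $X$ dominates $E$ in the increasing concave order. By continuity, there are arbitrarily small $h$ for which $M=n+(s-na)/h$ is an integer. For these,
$$P(\tau_n\le s)=P\big(\mathrm{Bin}(M,1-e^{-h})\ge n\big),\qquad M(1-e^{-h})=s+(n-s)h/2+O(h^2).$$
Now \eqref{bin} gives $P(\tau_n\le s)=\Gamma_n(s)+h\gamma_n(s)/2+O(h^2)$, which exceeds $\Gamma_n(s)$ for small $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{test}]
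Apply Theorem~\ref{t2}, with $d=1$, to $r$ unit exponentials and one constant. This gives $\Gamma_r(r-1)\le\Gamma_{r+1}(r)$. Since $\Gamma_2(1)=1-2/e$, it follows that $\Gamma_r^{-1}(\alpha)\le r-1$ for every $r\ge2$. The first statement now follows from Theorem~\ref{t1}.

The likelihood ratio of an exponential with smaller mean against $E$, based on the first $r$ failures, is a decreasing function of $\tau_r$. Every level $\alpha$ test of $\mathcal H_0^{ttt}$ has level $\alpha$ at $E$, so the second statement follows from the Neyman--Pearson lemma. The level of the omnibus test follows from the first statement and the union bound, and its consistency from \eqref{cons}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dhr}]
Since $\Lambda(Y)=_dE$, it suffices to show that $X\ge_{ttt}Y$ implies $\Lambda(X)\ge_{ttt}E$. We include the argument, as we assume no regularity of $F$.

For $0\le s<\E X$, define $x(s)$ by $\int_0^{x(s)}(1-F)=s$, so that $x(s)=\int_0^sdw/(1-F(x(w)))$. Define $y(s)$ from $G$ in the same way. We have $F(x(s))<p$ if and only if $s<T_X(p)$, and similarly for $G$. Hence $T_X\ge T_Y$ implies $F(x(s))\le G(y(s))$ for $s<\E Y\le\E X$, and therefore $x(s)\le y(s)$. As the right derivative $\Lambda'$ is non-negative and non-increasing,
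\[T_{\Lambda(X)}(p)=\int_0^{Q_X(p)}\Lambda'(t)(1-F(t))\,dt=\int_0^{T_X(p)}\Lambda'(x(s))\,ds\ge\int_0^{T_Y(p)}\Lambda'(y(s))\,ds=T_{\Lambda(Y)}(p)=p.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{nbue}]
We have $X/\mu\ge_{ttt}E$. The first statement follows from Proposition~\ref{test}. The second is Theorem~\ref{t1} with $n=r$ and $s=t/\mu$, because $N(t)\ge r$ if and only if $X_1+\dots+X_r\le t$.
\end{proof}

\end{document}
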